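# The Optimal Rate of Primal-Dual Optimization with a Drifting Constraint Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**—Su, Shi and Sun analyzed discrete-time primal-dual gradient optimization in a contraction metric built from a fixed constraint matrix. This paper determines how far such a guarantee can be improved, both in rate and in tolerance to a changing matrix. The objective is fixed, smooth and strongly convex, with condition number $\kappa$. The constraint matrices have full row rank, with squared singular values in a fixed interval of endpoint ratio $\chi\ge2$. In each time step they change by at most a fraction $\nu$ of their norm bound. We consider deterministic methods that make a fixed number (at least five) of gradient and matrix-vector calls to the current data per step. Their best dimension-free rate of convergence to a common saddle point is $1-\Theta(1/N)$, where
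$$N\asymp\sqrt{\kappa\chi}+\min\{\chi,\ \chi\sqrt\nu+\chi^2\nu^2\}.$$
The result covers equality and inequality constraints. The lower bound comes from quadratic programs in which only the matrix changes. For $\kappa\le\chi$, it is attained by a contracting iteration that measures the drift and compensates for it. For $\kappa>\chi$, it is attained with momentum.

## I. Introduction

At each time $k=0,1,\dots$, consider the problem
$$\min_{x\in\mathbb R^n}f(x)\quad\text{s.t.}\quad A_{1,k}x=b_{1,k},\qquad A_{2,k}x\le b_{2,k},\tag{1}$$
where $f$ is smooth and strongly convex. Either group of constraints may be empty. We stack the data into $A_k\in\mathbb R^{p\times n}$ and $b_k\in\mathbb R^p$. If $\mathcal L_k$ is the Lagrangian or augmented Lagrangian of (1), Primal-Dual Gradient Optimization (PDGO) is the iteration
$$x^{k+1}=x^k-\alpha\nabla_x\mathcal L_k(x^k,\lambda^k),\qquad\lambda^{k+1}=\lambda^k+\beta\nabla_\lambda\mathcal L_k(x^k,\lambda^k).\tag{2}$$
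It uses the matrix only through products with its current value, as is appropriate when $A_k$ describes a physical plant or a network. We ask for the best rate available to any deterministic method with this kind of access.

### Background

Contraction theory [2] proves convergence by exhibiting a metric in which all trajectories approach each other. Su, Shi and Sun [1] applied it to (2) with constant data. Let $\kappa$ and $\chi$ be the condition numbers of $f$ and $AA^\top$. For equality constraints, their rate $\tau$ satisfies $1-\tau^2=1/(16\kappa\chi)$ at the best step-sizes.

A main attraction of contraction is that it applies to time-varying systems. The metric of [1] does not involve $b$, but its off-diagonal block is $\alpha\beta A$. A change in the matrix therefore changes the metric. Moreover, methods that improve on the order $\kappa\chi$ often combine many products with the same matrix. Speed and tolerance to drift thus compete, and the limit of improvement is a trade-off between them.

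### Literature review

In [3], exponential stability of the continuous-time dynamics was proved for a fixed matrix. In [4] and [5], contraction gave tracking bounds for varying objectives and right-hand sides, again with a fixed matrix. In [6], time-varying constraints were handled by regularizing the Lagrangian, which displaces the saddle point.

In [7], the optimal order for constant equality constraints was shown to be $\sqrt{\kappa\chi}$. Accelerated methods that cover constant inequality constraints of full row rank appear in [8] and [9].

The closest work on changing matrices concerns networks. In [10], arbitrary changes of the graph were shown to prevent accelerated consensus. In [11], lower bounds were proved when few edges change per step. In [12], accelerated consensus schemes were designed under an operator-norm bound on the drift of the Laplacian, which is the type of bound used here. In consensus optimization the feasible set stays fixed while the multiplier generally moves, so that problem class differs from ours. For unconstrained problems, [13] studies Chebyshev iterations under Hessian drift, and [14] bounds the tracking error caused by a moving minimizer.

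### Contribution

Let $\nu$ be the normalized drift of $A_k$ per step, and define
$$\vartheta=\min\big\{1,\max\{\sqrt\nu,\chi\nu^2\}\big\},\qquad N=\max\{\sqrt{\kappa\chi},\ \vartheta\chi\}.\tag{3}$$
Under Assumptions 1–3 below, with $\chi\ge2$, we prove that the optimal dimension-free rate is $1-\Theta(1/N)$. The optimum is over deterministic methods with a fixed number $m\ge5$ of calls per step, on problems that share a saddle point. To our knowledge, the terms $\chi\sqrt\nu$ and $\chi^2\nu^2$ are new, both as lower bounds and as upper bounds.

The lower bound uses the chain and resisting-oracle techniques of [15] and [16]. A moving obstruction also appears in [10], [11] and [14]. Our new ingredient is a slowly changing block that improves the conditioning of the chain while leaving a gap just ahead of the coordinates the method has reached.

The algorithms build on the predictor-corrector step of [17]. Their auxiliary states resemble those of [18] and [19], and the momentum variant follows the pattern of [7] and [8]. The new ingredient here is a correction that cancels the leading effect of the drift on the metric.

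### Outline

Section II fixes the model. Section III states the lower bound and the methods that attain it. Section IV gives examples, and Section V concludes. The longer proofs are in the appendices.

## II. Preliminaries

### A. Notational Conventions

Vector norms are Euclidean, matrix norms are spectral, and $\|\zeta\|_M^2=\zeta^\top M\zeta$. We write $[s]_+=\max\{s,0\}$. The $i$-th coordinate vector is $\mathrm e_i$, and $\mathcal E_i=\operatorname{span}\{\mathrm e_1,\dots,\mathrm e_i\}$. The projection $\Pi$ applies $[\cdot]_+$ to the multipliers of inequality constraints and leaves the others unchanged.

### B. Contraction Theory

Let the symmetric matrices $M_k$ be uniformly bounded and uniformly positive definite. The system $\zeta^{k+1}=\Psi_k(\zeta^k)$ is *contracting with rate $\tau<1$* in the metric $M_k$ if, for all $k,\zeta,\zeta'$,
$$\|\Psi_k(\zeta)-\Psi_k(\zeta')\|_{M_{k+1}}\le\tau\|\zeta-\zeta'\|_{M_k}.\tag{4}$$
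We record the standard consequence.

*Lemma 1:* If (4) holds, then every reference sequence $r^k$ satisfies
$$\|\zeta^k-r^k\|_{M_k}\le\tau^k\|\zeta^0-r^0\|_{M_0}+\sum_{i<k}\tau^{k-1-i}\|\Psi_i(r^i)-r^{i+1}\|_{M_{i+1}}.$$

*Proof:* Insert $\Psi_k(r^k)$ between $\zeta^{k+1}$ and $r^{k+1}$, apply (4), and use induction. ∎

### C. Optimization

*Assumption 1:* The function $f$ is $\underline\rho$-strongly convex and has a $\overline\rho$-Lipschitz gradient. We set $\kappa=\overline\rho/\underline\rho$.

*Assumption 2:* There are $0<\underline\sigma\le\overline\sigma$ such that $\underline\sigma I\preceq A_kA_k^\top\preceq\overline\sigma I$ for all $k$. We set $\chi=\overline\sigma/\underline\sigma$.

*Assumption 3:* For all $k$, $\|A_{k+1}-A_k\|\le\nu\sqrt{\overline\sigma}$.

Problem (1) then has a unique saddle point $\xi_k^*=(x_k^*,\lambda_k^*)$. For any $\beta>0$, it is characterized by
$$\nabla f(x_k^*)+A_k^\top\lambda_k^*=0,\qquad\lambda_k^*=\Pi[\lambda_k^*+\beta(A_kx_k^*-b_k)].\tag{5}$$

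A *call* at time $k$ submits a pair $(x,\lambda)$ and receives $f(x)$, $\nabla f(x)$, $A_kx$, $A_k^\top\lambda$ and $b_k$. An *$m$-call method* is any deterministic procedure that makes $m$ adaptive calls at each time. It is given the dimensions, the constraint types, the constants above and a starting point $\xi^0$. Its memory and computation are unrestricted. After times $0,\dots,k-1$, it outputs $\xi^k=(x^k,\lambda^k)$.

A method *has rate $\tau$* if
$$\|\xi^k-\xi^*\|\le C\tau^k\|\xi^0-\xi^*\|\quad\text{for all }k\tag{6}$$
whenever Assumptions 1–3 hold and the problems have a common saddle point $\xi_k^*\equiv\xi^*$. The constant $C$ may depend on the constants in the assumptions, but not on the dimensions or the instance. Let $\tau_m^*$ be the infimum of the rates of $m$-call methods.

*Remark 1:* A tracking guarantee usually bounds the error by the right side of (6) plus a multiple of $\sup_i\|\xi_{i+1}^*-\xi_i^*\|$. Any dimension-free guarantee of this form implies (6). A lower bound on $\tau_m^*$ therefore limits these guarantees too.

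## III. Main Results

We first bound the rate of every method and then attain the bound.

### A. Lower Bound

*Theorem 1:* For each $m\ge1$ there is a constant $c_m$ with the following property. Fix the constants in Assumptions 1–3, with $\chi\ge2$ and $N\ge c_m$. For every $m$-call method and every $K\ge1$, there are a starting point and an instance satisfying the assumptions, with a common saddle point, such that
$$\begin{aligned}\|x^K-x^*\|^2&\ge\tfrac18(1-c_m/N)^K\|x^0-x^*\|^2,\\ \|\lambda^K-\lambda^*\|^2&\ge\tfrac18(1-c_m/N)^K\|\lambda^0-\lambda^*\|^2.\end{aligned}\tag{7}$$
Both initial errors are nonzero, and their ratio is bounded above and below independently of $K$. The objective is quadratic, $b_k$ is constant, and the dimensions are $O(N+mK)$. The constraints may be taken to be all equalities or all inequalities.

The proof is in Appendix A.

### B. Methods Attaining the Bound

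Both methods use the step $(x^+,y^+,\mu^+)=\mathcal S_k(\tilde x;\hat x,\hat y,\hat\mu)$, defined by
$$\begin{aligned}u&=\alpha\big(\nabla f(\tilde x)+A_k^\top\hat\mu\big),\\ \mu^+&=\Pi\big[\hat\mu+\beta\big(A_k(\hat x+\hat y-2u)-b_k\big)\big],\\ u'&=\alpha\big(\nabla f(\tilde x)+A_k^\top\mu^+\big),\\ x^+&=\hat x-u',\qquad y^+=\hat y-u'.\end{aligned}\tag{8}$$
In this step we always take $\beta=1/(2\alpha\overline\sigma)$. By (5), the input $(x_k^*;x_k^*,0,\lambda_k^*)$ gives $u=0$ and the output $(x_k^*,0,\lambda_k^*)$.

*Lemma 2:* Suppose Assumption 2 holds. Let $\delta$ denote differences between two evaluations of (8), and let $g$ be the difference between the two values of $\alpha\nabla f(\tilde x)$. Then
$$\begin{aligned}\|\delta x^+\|^2+\|\delta y^+\|^2+\tfrac\alpha\beta\|\delta\mu^+\|^2\le{}&\|\delta\hat x\|^2+\|\delta\hat y\|^2+\tfrac\alpha\beta\|\delta\hat\mu\|^2\\&-2\langle g,\delta\hat x+\delta\hat y-2\delta u\rangle-2\|\delta u\|^2.\end{aligned}$$

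*Proof:* Put $w=\delta\hat x+\delta\hat y-2\delta u$. Firm nonexpansiveness of $\Pi$ gives $\|\delta\mu^+\|^2\le\langle\delta\mu^+,\delta\hat\mu+\beta A_kw\rangle$. Since $\alpha A_k^\top\delta\mu^+=\delta u'-g$, this is equivalent to
$$\tfrac\alpha\beta\|\delta\mu^+\|^2\le\tfrac\alpha\beta\|\delta\hat\mu\|^2-\tfrac\alpha\beta\|\delta\mu^+-\delta\hat\mu\|^2+2\langle\delta u'-g,w\rangle.$$
As $\alpha/\beta=2\alpha^2\overline\sigma$, the subtracted term is at least $2\|\delta u'-\delta u\|^2$. The claim follows on adding the identity
$$\|\delta x^+\|^2+\|\delta y^+\|^2=\|\delta\hat x\|^2+\|\delta\hat y\|^2-2\langle\delta u',w+2\delta u\rangle+2\|\delta u'\|^2.\qquad\blacksquare$$

Suppose first that $\kappa\le\chi$. Set
$$\eta=\min\{1,8N/\chi\},\qquad\theta=1-\eta,\qquad\alpha=\eta/(3\overline\rho).$$
With $A_{-1}=A_0$, $y^0=0$ and $\mu^0=\lambda^0$, iterate
$$\begin{aligned}y'&=y^k-\tfrac\alpha\eta(A_k-A_{k-1})^\top\lambda^k,\\ \mu'&=\mu^k+\tfrac\beta\eta(A_k-A_{k-1})y^k,\\ (x^{k+1},y^{k+1},\mu^{k+1})&=\mathcal S_k(x^k;\,x^k,\ \theta y',\ \theta\mu'+\eta\lambda^k),\\ \lambda^{k+1}&=\theta\lambda^k+\eta\mu^{k+1}.\end{aligned}\tag{9}$$
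The first two lines compensate for the drift. This is a 5-call method. One call gives $A_ky^k$ and $A_k^\top\lambda^k$, three evaluate (8), and one stores $A_ky^{k+1}$ and $A_k^\top\lambda^{k+1}$ for the next step. If $\eta=1$, then $\mu^k$ has no effect and is dropped from the state.

*Theorem 2:* Suppose Assumptions 1–3 hold and $\kappa\le\chi$. For every sequence $b_k$, iteration (9) is contracting with rate $\tau=\sqrt{1-1/(200N)}$ in the metric
$$\|(x,y,\mu,\lambda)\|_{M_k}^2=\|x\|^2+\|y\|^2+\big\|y+\tfrac\alpha\eta A_{k-1}^\top\lambda\big\|^2+\tfrac\alpha\beta\big(\theta\|\mu\|^2+\|\lambda\|^2\big).\tag{10}$$
It also has rate $\tau$ in the sense of (6).

*Remark 2:* Theorem 2 gives tracking of moving saddle points as well. By (5),
$$(A_k-A_{k-1})^\top\lambda_k^*=\nabla f(x_{k-1}^*)-\nabla f(x_k^*)-A_{k-1}^\top(\lambda_k^*-\lambda_{k-1}^*).$$
Since $\mathcal S_k$ is Lipschitz, (9) moves $r^k=(x_k^*,0,\lambda_k^*,\lambda_k^*)$ by at most a constant times $\|\xi_k^*-\xi_{k-1}^*\|$. Lemma 1 then gives a guarantee of the form in Remark 1.

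Suppose next that $\kappa>\chi$, so that $N=\sqrt{\kappa\chi}$. Set $t=\sqrt{\chi/\kappa}$, $r=1/(8N)$ and $\alpha=1/(4t\overline\rho)$. Starting from $\bar x^0=x^0$, iterate
$$\begin{aligned}\hat x&=(1-r)x^k+r\bar x^k,\qquad\tilde x=(1-t)\bar x^k+t\hat x,\\ (x^{k+1},\,\cdot\,,\lambda^{k+1})&=\mathcal S_k(\tilde x;\hat x,0,\lambda^k),\qquad\bar x^{k+1}=\tilde x-2tu.\end{aligned}\tag{11}$$
Here $u$ is the vector computed in (8), and the second output is discarded.

*Theorem 3:* Suppose Assumptions 1 and 2 hold and $\kappa>\chi$. The 3-call method (11) has rate $\sqrt{1-1/(8N)}$ in the sense of (6), however fast $A_k$ varies.

Theorems 2 and 3 are proved in Appendices B and C.

*Corollary 1:* For $m\ge5$, $\kappa\ge1$, $\chi\ge2$ and $\nu\ge0$,
$$\frac1{200N}\le1-(\tau_m^*)^2\le\frac{c_m}N.$$

*Proof:* Theorems 2 and 3 give the left inequality. The right one is trivial if $N<c_m$. Otherwise, add the inequalities in (7), compare with (6), and let $K\to\infty$. ∎

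## IV. Examples

### A. The Four Regimes

For $\kappa=1$, formula (3) reads as follows.

| Drift | $N$ |
|---|---|
| $\nu\le\chi^{-1}$ | $\sqrt\chi$ |
| $\chi^{-1}\le\nu\le\chi^{-2/3}$ | $\chi\sqrt\nu$ |
| $\chi^{-2/3}\le\nu\le\chi^{-1/2}$ | $\chi^2\nu^2$ |
| $\nu\ge\chi^{-1/2}$ | $\chi$ |

Thus the static order survives up to a drift of order $1/\chi$. Once the matrix may move by $\sqrt{\underline\sigma}$ per step, the problem is as hard, up to constants, as if it changed arbitrarily.

### B. PDGO under Drift

Corollary 1 gives geometric convergence for every $\nu$. Tuning (2) cannot achieve this. Suppose $\nu^2\ge4/((\kappa+1)\chi)$, and fix any positive $\alpha$, $\beta$ and penalty parameter.

Take $f(x)=\frac\rho2\|x\|^2$ on $\mathbb R^2$, with one constraint $a_k^\top x=0$ or $a_k^\top x\le0$. The saddle point is the origin. When $a_k^\top x^k=0$ and $\lambda^k\ge0$, both iterations of [1] reduce to
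$$x^{k+1}=(1-s)x^k-\alpha\lambda^ka_k,\qquad\lambda^{k+1}=\lambda^k,\qquad s=\alpha\rho.$$
Substitution verifies the following nonconvergent trajectories, all with $a_k^\top x^k=0$.

1. If $\alpha\le2/(\underline\rho+\overline\rho)$, take $\rho=\underline\rho$, $\phi=\arccos(1-s)$, $\lambda^k=1$ and
$$a_k=\sqrt{\underline\sigma}\,(\cos k\phi,\sin k\phi),\qquad x^k=\frac{\alpha\sqrt{\underline\sigma}}{\sin\phi}(-\sin k\phi,\cos k\phi).$$
2. If $2/(\underline\rho+\overline\rho)<\alpha<2/\overline\rho$, take $\rho=\overline\rho$, $\lambda^k=1$ and
$$a_k=\sqrt{\underline\sigma/2}\,\big(\sqrt s,(-1)^k\sqrt{2-s}\big),\qquad x^k=\alpha\sqrt{\underline\sigma/2}\,\Big(\frac{-1}{\sqrt s},\frac{(-1)^k}{\sqrt{2-s}}\Big).$$
3. If $\alpha\ge2/\overline\rho$, take $\rho=\overline\rho$, $\lambda^k=0$, $a_k=\sqrt{\underline\sigma}\,\mathrm e_1$ and $x^k=(1-s)^k\mathrm e_2$.

The values of $\|a_{k+1}-a_k\|^2/\underline\sigma$ are $2s$, $2(2-s)$ and $0$, respectively. Each is at most $4/(\kappa+1)$, so Assumption 3 holds.

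## V. Conclusion

For a fixed objective and a drifting constraint matrix of full row rank, with $\chi\ge2$, the best dimension-free rate of deterministic $m$-call methods is $1-\Theta(1/N)$ for each fixed $m\ge5$. When $\kappa\le\chi$, a contraction argument in a quadratic metric reaches this limit, once the iteration compensates for the drift. The constants have not been optimized; the proof gives $c_m\approx10^{10}m^6$. Randomized methods and simultaneous drift of the objective are not covered.

## Appendix A: Proof of Theorem 1

Set $\Lambda=18\cdot676\,m$, $\Gamma=36m^3\Lambda^2$ and $c_m=2m\Gamma$. Let $h$ be the largest multiple of $m$ not exceeding $N/\Gamma$. Since $N\ge c_m$, we have $h\ge2$ and $m/h\le c_m/N$. Define
$$q=\sqrt{1-1/h},\qquad d=2h+Km,\qquad j_k=h+km,\qquad v=(q,q^2,\dots,q^d).$$
Note that $1/4\le q^{2h}\le1/2$. Define $D,H\in\mathbb R^{d\times d}$ by
$$\begin{aligned}(D\lambda)_1&=\lambda_1,&(D\lambda)_i&=\lambda_i-q\lambda_{i-1}\quad(i>1),\\ (H\lambda)_d&=\sqrt{1-q}\,\lambda_d,&(H\lambda)_i&=\lambda_i-\lambda_{i+1}\quad(i<d).\end{aligned}$$
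Both have norm at most 2. Put $\varsigma=(1-q)/\sqrt q\ge1/(2h)$. For $1<i\le d$, we have $(H^\top Hv)_i=(2-q-q^{-1})v_i=-\varsigma^2v_i$. Hence
$$Dv=v_1\mathrm e_1,\qquad(H^\top H+\varsigma^2I)v\in\mathcal E_1.\tag{12}$$
The next lemma supplies the drifting block. It is proved in Appendix D.

*Lemma 3:* For every integer $\ell$ with $m\le\ell\le h/8$, there are $R_0,\dots,R_K\in\mathbb R^{d\times d}$ of norm at most 1 such that:

- (a) $R_kv=0$;
- (b) $R_k$ and $R_k^\top$ map $\mathcal E_{j_k+m-1}$ into $\mathcal E_{j_k}$;
- (c) $D^\top D+R_k^\top R_k\succeq I/(676\,m\ell h)$;
- (d) $\|R_{k+1}-R_k\|\le7m^{3/2}\min\{\ell^{-2},\ell^{-1}h^{-1/2}\}$ for $k<K$.

We extend the sequence by $R_k=R_K$ for $k>K$.

*Step 1: The matrices.* Let $c^2=\overline\sigma/(9+\kappa\varsigma^2)$ and
$$A_k^\top\lambda=c\,\big(H\lambda,\ \sqrt\kappa\,\varsigma\lambda,\ D\lambda,\ R_k\lambda\big)\in\mathbb R^{4d}.$$
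Then $A_kA_k^\top\preceq\overline\sigma I$. We will ensure that
$$\kappa\varsigma^2I+D^\top D+R_k^\top R_k\succeq(18/\chi)I.\tag{13}$$
The smallest eigenvalue of $A_kA_k^\top$ is then at least $c^2\max\{\kappa\varsigma^2,18/\chi\}$. The ratio of $\overline\sigma$ to this number is at most $1+\chi/2\le\chi$, so Assumption 2 follows.

If $h\le\sqrt{\kappa\chi}/9$, take $R_k=0$. Then $\kappa\varsigma^2\ge81/(4\chi)$, which gives (13). Properties (a), (b) and Assumption 3 are trivial.

Otherwise $N=\vartheta\chi$, because $\Gamma\ge9$, and also $\chi<81h^2$. Take $\ell=\lfloor\chi/(\Lambda h)\rfloor$. Since $\chi/(\Lambda h)\ge\Gamma/(\Lambda\vartheta)\ge1$,
$$m\le\frac{18m^3\Lambda}\vartheta\le\frac\chi{2\Lambda h}\le\ell\le\frac{81h}\Lambda\le\frac h8.$$
Take $R_k$ from Lemma 3. Property (c) gives (13), because $\ell h\le\chi/\Lambda$. The displayed bounds also give $\ell^2\ge3m^{3/2}/\vartheta^2$ and $\ell^2h\ge9m^3\chi/\vartheta$. By (d) and $c\le\sqrt{\overline\sigma}/3$,
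$$\|A_{k+1}-A_k\|\le\sqrt{\overline\sigma}\,\min\{\vartheta^2,\sqrt{\vartheta/\chi}\}\le\nu\sqrt{\overline\sigma}.$$
The last inequality holds because $\vartheta\le\max\{\sqrt\nu,\chi\nu^2\}$. Thus Assumption 3 holds.

*Step 2: The saddle point.* For $x=(x_1,x_2,x_3,x_4)$ with blocks in $\mathbb R^d$, let
$$f(x)=\tfrac12\underline\rho\,\big(\|x_1\|^2+\|x_3\|^2+\|x_4\|^2\big)+\tfrac12\overline\rho\,\|x_2\|^2-cv_1\mathrm e_1^\top x_3.$$
Set
$$\lambda^*=v,\qquad x^*=-c\,\big(Hv/\underline\rho,\ \sqrt\kappa\,\varsigma v/\overline\rho,\ 0,\ 0\big),\qquad b=-(c^2/\underline\rho)(H^\top H+\varsigma^2I)v.$$
By (12) and (a), $\nabla f(x^*)+A_k^\top\lambda^*=0$ and $A_kx^*=b\in\mathcal E_1$ for all $k$.

Now append $mK+2$ padding coordinates to both $x$ and $\lambda$, and call the new primal block $x_5$. On the padding, let $A_k=\sqrt{\overline\sigma}I$ and $b=0$. Add $\frac12\underline\rho\|x_5\|^2-\sqrt{\overline\sigma}\,\omega\,\mathrm e_1^\top x_5$ to $f$, where $\omega>\sqrt p\,\|v\|$ and $p=d+mK+2$.

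The assumptions remain valid, and the saddle point gains the blocks $0$ and $\omega\mathrm e_1$. Start at $x^0=0$ and $\lambda^0=(0,\omega\mathrm e_1)$. The initial errors are $\|x^*\|$ and $\|v\|$. Their ratio lies between $c\sqrt\kappa\varsigma/\overline\rho$ and $c\sqrt\kappa\varsigma/\overline\rho+2c/\underline\rho$, independently of $K$.

*Step 3: The resisting oracle.* Let $\mathcal X_i$ and $\mathcal Y_i$ consist of the primal and dual vectors whose original blocks lie in $\mathcal E_{h+i}$ and whose padding lies in $\mathcal E_{i+1}$. Let $\mathcal X_i'$ and $\mathcal Y_i'$ allow one more padding coordinate.

Number the calls $i=0,\dots,mK-1$. Call $i$ occurs at the time $k$ for which $j_k\le h+i<j_k+m$. The matrices $D,H$ are bidiagonal, $\nabla^2f$ is diagonal, and (b) holds. Hence, if query $i$ lies in $\mathcal X_i'\times\mathcal Y_i'$, all returned vectors lie in $\mathcal X_{i+1}$ or $\mathcal Y_{i+1}$.

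Present the method with the data $f(U_1^\top\cdot)$, $U_2A_kU_1^\top$ and $U_2b$, and with the rotated starting point. The orthogonal maps $U_1,U_2$ are chosen progressively. First define them isometrically on $\mathcal X_0,\mathcal Y_0$, with $U_2$ sending the first padding vector to $(1,\dots,1)/\sqrt p$.

When query $i$ arrives, extend the maps isometrically to $\mathcal X_i',\mathcal Y_i'$ so that their images contain the query. One new dimension in each space suffices. Then extend them isometrically to $\mathcal X_{i+1},\mathcal Y_{i+1}$ in any way. By the preceding paragraph, the answer does not depend on later extensions. Treat the output $\xi^K$ as a final query in $U_1\mathcal X'_{mK}\times U_2\mathcal Y'_{mK}$, and complete the two maps.

By the choice of $\omega$, every entry of the rotated optimal multiplier is positive. The same pair is therefore the saddle point for equality constraints and for inequality constraints.

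*Step 4: The error.* In unrotated coordinates, the original blocks of $\xi^K$ vanish beyond index $j_K=d-h$. The fraction of $\|v\|^2$ beyond that index is
$$\frac{q^{2j_K}(1-q^{2h})}{1-q^{2d}}\ge\tfrac18(1-1/h)^{mK}\ge\tfrac18(1-c_m/N)^K.$$
The nonzero blocks of $x^*$ are multiples of $v$, except that the last entry of the first block is larger in magnitude. Hence at least the same fraction of $\|x^*\|^2$ lies beyond $j_K$. This proves (7). ∎

## Appendix B: Proof of Theorem 2

In this proof, all variables denote differences between two trajectories, and dual differences are multiplied by $\sqrt{\alpha/\beta}$. Put
$$B_k=\sqrt{\alpha\beta}\,A_k,\qquad E=(B_k-B_{k-1})/\eta.$$
Then $B_kB_k^\top\succeq I/(2\chi)$ and $\|E\|^2\le\nu^2/(2\eta^2)$. The first two lines of (9) become $y'=y-E^\top\lambda$ and $\mu'=\mu+Ey$. Define
$$z=y+B_{k-1}^\top\lambda/\eta=y'+B_k^\top\lambda/\eta,\qquad S=\|y\|^2+\|z\|^2,\qquad w=\mu'-\lambda.$$
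The squared distance (10) is $V=\|x\|^2+S+\theta\|\mu\|^2+\|\lambda\|^2$, and
$$\|\lambda\|^2\le2\chi\eta^2\|z-y\|^2\le4\chi\eta^2S.\tag{14}$$

*Step 1: The basic step.* With $g$ as in Lemma 2, we have $y^+=\theta y'-g-B_k^\top\mu^+$ and $\lambda^+=\theta\lambda+\eta\mu^+$. Therefore
$$z^+=y^++B_k^\top\lambda^+/\eta=\theta z-g.$$
Lemma 2 and the inequality $4\langle g,u\rangle-2\|u\|^2\le2\|g\|^2$ give
$$\|x^+\|^2+\|y^+\|^2+\|\mu^+\|^2\le\|x-g\|^2+\|\theta y'-g\|^2+\|\theta\mu'+\eta\lambda\|^2.$$
Since $\theta+\eta=1$, we also have
$$\begin{aligned}\|\theta a-g\|^2&\le\theta\|a\|^2+\|g\|^2/\eta\qquad(a=y'\text{ or }z),\\ \|\theta\mu'+\eta\lambda\|^2&=\theta\|\mu'\|^2+\eta\|\lambda\|^2-\theta\eta\|w\|^2,\\ \theta\|\mu^+\|^2+\|\lambda^+\|^2&\le\|\mu^+\|^2+\theta\|\lambda\|^2.\end{aligned}$$
When these are combined, the terms containing $g$ total at most $-2\langle g,x\rangle+3\|g\|^2/\eta$. Cocoercivity of $\nabla f$ gives $\langle g,x\rangle\ge3\|g\|^2/\eta$. Strong convexity gives $\langle g,x\rangle\ge\eta\|x\|^2/(3\kappa)$. Hence
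$$V^+\le\Big(1-\frac\eta{3\kappa}\Big)\|x\|^2+\|\lambda\|^2+\theta\big(\|y'\|^2+\|\mu'\|^2+\|z\|^2-\eta\|w\|^2\big).\tag{15}$$

*Step 2: The drift.* The two corrections satisfy the identity
$$\|y'\|^2+\|\mu'\|^2=\|y\|^2+\|\mu\|^2+2\langle Ey,w\rangle-\|Ey\|^2+\|E^\top\lambda\|^2.$$
Suppose $\eta<1$. Then $\vartheta\le N/\chi=\eta/8<1$, so $\sqrt\nu\le\eta/8$ and $\chi\nu^2\le\eta/8$.

The first bound implies $\|E\|^2\le\eta^2/8$, and thus
$$2\langle Ey,w\rangle\le\tfrac\eta2\|w\|^2+\tfrac2\eta\|Ey\|^2\le\tfrac\eta2\|w\|^2+\tfrac\eta4S.$$
The second bound and (14) imply $\|E^\top\lambda\|^2\le2\chi\nu^2S\le\eta S/4$. Also, $\mu-\lambda=w-Ey$ gives
$$\tfrac\eta2\|w\|^2+\|Ey\|^2\ge\tfrac\eta4\|\mu-\lambda\|^2.$$
Substitute these estimates into (15) and use $\theta(1+\eta/2)\le1-\eta/2$. The result is
$$V^+\le V-\frac\eta{3\kappa}\|x\|^2-\frac\eta2S-\frac{\theta\eta}4\|\mu-\lambda\|^2.\tag{16}$$
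If $\eta=1$, then $\theta=0$, and (16) follows directly from (15).

*Step 3: The rate.* By (14),
$$V\le\|x\|^2+(1+12\chi\eta^2)S+2\theta\|\mu-\lambda\|^2.$$
Comparing with (16) gives
$$V\le\max\{3\kappa/\eta,\ 2/\eta+24\chi\eta,\ 8/\eta\}\,(V-V^+).$$
Since $\kappa\le\sqrt{\kappa\chi}\le N$, we have $1/\eta\le\kappa/\eta\le N$. Also $\chi\eta\le8N$. The maximum is therefore at most $194N$, which proves contraction.

If the problems have a common saddle point, (5) gives $(A_k-A_{k-1})^\top\lambda^*=0$. Thus $(x^*,0,\lambda^*,\lambda^*)$ is a constant trajectory of (9). The metrics (10) are equivalent to the Euclidean metric, uniformly in $k$ and in the dimensions. This gives (6). ∎

## Appendix C: Proof of Theorem 3

Measure all variables from the common saddle point, and scale dual variables as in Appendix B. Define
$$F(x)=2\alpha\big(f(x^*+x)-f(x^*)-\langle\nabla f(x^*),x\rangle\big).$$
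Then $\nabla F(\tilde x)=2g$, the gradient of $F$ is $1/(2t)$-Lipschitz, and $F(x)\ge\|x\|^2/(4N)$. The standard inequalities for smooth convex functions [16, Thm. 2.1.5] give
$$\begin{aligned}F(\bar x^+)&\le F(\tilde x)-4t\langle g,u\rangle+t\|u\|^2,\\ F(\tilde x)&\le F(\bar x)+2\langle g,\tilde x-\bar x\rangle,\\ F(\tilde x)&\le2\langle g,\tilde x\rangle-4t\|g\|^2.\end{aligned}$$
Add them with weights $1$, $1-t$ and $t$, and divide by $t$:
$$F(\bar x^+)/t\le(1-t)F(\bar x)/t+2\langle g,\hat x-2u\rangle+\|u\|^2-4t\|g\|^2.$$
Let $V=\|x\|^2+\|\lambda\|^2+F(\bar x)/t$. Adding Lemma 2 with $\hat y=0$ yields
$$V^+\le\|\hat x\|^2+\|\lambda\|^2+(1-t)F(\bar x)/t-\|u\|^2-4t\|g\|^2.$$
By convexity,
$$\|\hat x\|^2\le(1-r)\|x\|^2+r\|\bar x\|^2\le(1-r)\|x\|^2+F(\bar x)/2.$$
Since $u-g=B_k^\top\lambda$ and $t\le1$,
$$\|u\|^2+4t\|g\|^2\ge\tfrac t2\|u-g\|^2\ge\frac t{4\chi}\|\lambda\|^2=\frac{\|\lambda\|^2}{4N}.$$
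Finally, $t/2\ge r$. Hence $V^+\le(1-r)V$. Since $\bar x^0=x^0$ and $F(x^0)\le\|x^0\|^2/(4t)$, (6) follows. ∎

## Appendix D: Proof of Lemma 3

At time $k$, call $\{1,\dots,j_k\}$ the *head* and $\{j_k+1,\dots,d\}$ the *tail*. Each has at least $h$ indices. Choose weights as follows.

- If $\ell^2\ge h$, use the *ramp* $\varphi_k(i)=\min\{1,\operatorname{dist}(i,[j_k,j_k+m])/\ell\}$.
- If $\ell^2<h$, use the *comb*, with $\varphi_k(i)=1$ when $m$ divides $i$ and $\varphi_k(i)=0$ otherwise.

Both vanish for $j_k<i<j_k+m$. Both also have the following density property: on any interval of at least $4\ell$ indices within the head or the tail, at least a fraction $1/(2m)$ of the weights equal 1. For the ramp, this holds because fewer than $2\ell$ weights on either side differ from 1. For the comb, it holds because $\ell\ge m$.

Let $\Phi_k=\operatorname{diag}(\varphi_k)$. Write $\Phi_kv=w_k+w_k'$, with $w_k$ supported on the head and $w_k'$ on the tail. Let $P_k$ be the orthogonal projection onto the span of these two vectors, and define
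$$R_k=\ell^{-1}(I-P_k)\Phi_k.$$
Clearly $\|R_k\|\le1$, and (a) holds. The matrix $R_k$ is block diagonal with respect to the head and tail. Its rows and columns with $j_k<i<j_k+m$ vanish. This gives (b).

Below we use
$$q^h\ge\tfrac12,\qquad\sum_{i\ge j}v_i^2\le hv_j^2.\tag{17}$$

*Proof of (c).* Fix $\lambda$, write $j=j_k$, and let $v'$ be the restriction of $v$ to the tail. By the definition of $P_k$, there are scalars $s,s'$ such that
$$R_k\lambda=\ell^{-1}\Phi_ky,\qquad y=\lambda-sv-s'v'.$$
Applying $D$ gives
$$D\lambda=Dy+sv_1\mathrm e_1+s'v_{j+1}\mathrm e_{j+1}.\tag{18}$$
Let $Q=\|D\lambda\|^2+\|R_k\lambda\|^2$. Partition the head and the tail into intervals $J$ of between $4\ell$ and $8\ell$ indices. A subscript $J$ restricts a sum of squares to $J$.

Each interval contains at least $2\ell/m$ unit weights. So it contains an index $i_0$ with $|y_{i_0}|\le\sqrt{m\ell/2}\,\|R_k\lambda\|_J$. By (18), $y_i-qy_{i-1}=(D\lambda)_i$ whenever $i-1,i\in J$. Solve this recursion forward and backward from $i_0$, using $q^{-8\ell}\le2$. For all $i\in J$, we obtain
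$$|y_i|\le2\Big(\sqrt{m\ell/2}\,\|R_k\lambda\|_J+\sqrt{8\ell}\,\|D\lambda\|_J\Big)\le6\sqrt{m\ell Q_J}.$$
Put $\Omega=\sqrt{m\ell Q}$. Then $\max_i|y_i|\le6\Omega$. Summing over the intervals gives $\|y\|\le6\sqrt{8\ell}\,\Omega\le6\sqrt h\,\Omega$.

Coordinates $1$ and $j+1$ of (18) now give $|s|v_1\le7\Omega$ and $|s'|v_{j+1}\le13\Omega$. By (17),
$$\|\lambda\|\le\|y\|+|s|\,\|v\|+|s'|\,\|v'\|\le26\sqrt h\,\Omega.$$
Squaring proves (c).

*Proof of (d).* Apply the density property to the first $h$ indices of the head and of the tail. With (17), this gives
$$\|w_k\|\ge v_1\sqrt{h/(8m)},\qquad\|w_k'\|\ge v_{j_k+1}\sqrt{h/(8m)}.$$
The projections onto two nonzero vectors $a,a'$ differ in norm by the sine of their angle, which is at most $\|a'-a\|/\|a\|$. Since $w_k\perp w_k'$ for every $k$,
$$\|P_{k+1}-P_k\|\le\sqrt{\frac{8m}h}\left(\frac{\|w_{k+1}-w_k\|}{v_1}+\frac{\|w_{k+1}'-w_k'\|}{v_{j_k+1}}\right).\tag{19}$$
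Moreover, $\ell\|R_{k+1}-R_k\|\le\|\Phi_{k+1}-\Phi_k\|+\|P_{k+1}-P_k\|$.

For the ramp, the $i$-th entries of $w_k$ and $w_k'$ are
$$\min\{1,[j_k-i]_+/\ell\}\,v_i\qquad\text{and}\qquad\min\{1,[i-j_k-m]_+/\ell\}\,v_i.$$
These coefficients of $v_i$, and the weights $\varphi_k(i)$, change by at most $m/\ell$ per step. The change in $w_k'$ is supported on $i>j_k$. By (17), each fraction in the parentheses of (19) is at most $m\sqrt h/\ell$. Hence
$$\|R_{k+1}-R_k\|\le(m+2m\sqrt{8m})/\ell^2\le7m^{3/2}/\ell^2.$$

For the comb, $\Phi_k$ is constant, and the single entry $v_{j_{k+1}}$ passes from $w_k'$ to $w_{k+1}$. Each fraction in the parentheses of (19) is at most 1. Hence
$$\|R_{k+1}-R_k\|\le2\sqrt{8m}/(\ell\sqrt h)\le7m^{3/2}/(\ell\sqrt h).$$
The weights were chosen to give the smaller of these two bounds, so (d) follows. ∎
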